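\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator{\diag}{diag}

\title{Arbitrarily slow convergence of global attractors for\\
two-state actor-critic mean dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
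\maketitle

\begin{abstract}
Prytula proved that the global attractors of finite-state actor-critic mean
dynamics converge upper semicontinuously to a reduced attractor as the mixing
timescale $\delta$ tends to zero, and that trajectories converge at rate
$O(\delta)$ on bounded time intervals after an initial layer. We show that the
attractor statement admits no rate, even for generic data. We consider Markov
decision processes with two states, two actor parameters, a scalar critic, and
a fixed large number of actions. Rewards, features, and transition rates range
over a finite-dimensional space, and the equations depend analytically on them.
We construct a nonempty open set of such data with three properties. For every
prescribed modulus $\omega$, a dense subset has attractor error at least
$\omega(\delta)$ for all small $\delta$. For every $\omega$, a residual subset
has attractor error that is not $O(\omega(\delta))$. On a dense subset, lower
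semicontinuity fails. All the mixing hypotheses of the convergence theorem hold
throughout. The proof realizes a thick horseshoe with three folds as a return
map of the learning dynamics and shows that a dense family of saddle-node
bifurcations makes the attractor jump.
\end{abstract}

\section{Introduction}

A learning algorithm that influences its own data is usually analyzed as if the
data distribution adjusted at once to the current policy. This removes one
variable from the model, and one would like to know what is lost in the long
run. Prytula \cite{Pry} studied the question for a softmax actor $\theta$, a
linear critic $w$, and a state law obeying $\delta\dot\mu=Q_\theta^*\mu$. Under
frozen and pathwise mixing hypotheses, exact and reduced trajectories differ by
$O(\delta)$ on bounded time intervals after an initial layer, and the exact
attractor $\cA_\delta$ satisfies
\[
\dist(\cA_\delta,\widehat\cA_0)\longrightarrow0\qquad(\delta\to0),
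\]
where $\widehat\cA_0$ is the lifted reduced attractor. The last statement is
one-sided and has no rate. Since the error for trajectories is linear in
$\delta$, one might expect a power of $\delta$, or at least a logarithmic
bound, when the data are analytic or generic.

We prove three negative results, for models with two states, two actor
parameters, one critic parameter, and a fixed large number of actions. The
generator is the policy average of fixed transition rates, so a model is
specified by finitely many real numbers, on which the vector field depends
analytically. There is a nonempty open set of these data in which the following
holds. First, given any modulus $\omega$, the attractor error is at least
$\omega(\delta)$ for \emph{every} small $\delta$ on a dense set of data.
Second, the bound $O(\omega(\delta))$ fails on a residual set of data. Third,
on a dense set of data the attractors do not converge in the Hausdorff metric.
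Thus analyticity and Baire genericity together do not yield any rate in the
theorem of \cite{Pry}, and analyticity does not make it two-sided.

The mechanism does not involve slow mixing. The exact attractor lies on a slow
manifold, where the dynamics is a smooth $O(\delta)$ perturbation of the
reduced dynamics. This perturbation can create a periodic orbit that repels
within the slow manifold, and the region it repels then belongs to the
attractor. We show that this region contains a small ball that can be entirely
outside the attractor just before the orbit appears. The radius of the ball
does not depend on how close the data are to the bifurcation, and the
bifurcations are dense.

The known rates for global attractors need structural hypotheses. Uniform
exponential attraction gives a H\"older rate \cite{BV,CCD}, and Morse--Smale
limits give better ones \cite{PC}. Lower semicontinuity holds for gradient
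systems with hyperbolic equilibria \cite{HR}. Without such structure, the
attractor is still continuous at a residual set of parameters \cite{BP,HOR},
but that theorem provides no modulus; see the survey \cite{Zelik}. Slow
convergence is easy to produce with a flat nonlinearity, as in
$\dot x=\delta-f(x)$ with $f$ increasing and infinitely degenerate at its zero.
Such examples are not analytic, and a small perturbation destroys them. We know
of no earlier result showing that every convergence rate fails on a locally
residual subset of a finite-dimensional analytic family.

Our construction uses Newhouse's robust tangencies \cite{New,PT} and the
saddle-node orbits that accompany tangencies \cite{GS}. The closest results in
spirit are the locally generic pathologies found in spaces of smooth
diffeomorphisms by Kaloshin \cite{Kal}, for the growth of periodic orbits, and
by Shilin \cite{Shilin}, for the stability of Milnor attractors. The jump at a
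single saddle-node is a real analogue of parabolic implosion
\cite{Douady,NPT}, and approximation by shears goes back to Anders\'en and
Lempert \cite{AL}. Alternating between two resonances to cover all scales
recalls a construction of Yoccoz \cite{Yoc}. Since we may perturb only finitely
many parameters, and must control the direction in which $\delta$ crosses each
bifurcation, we prove the required tangency statements directly.

\section{Model}\label{sec:model}

We take the system of \cite{Pry} with two states, $K$ actions,
$\theta\in\Theta:=[-1,1]^2$, and $w\in\R$. The box radius, the temperature, and
the ridge constant are all equal to one. A \emph{datum} is a point
\[
p=(r_{i,a},\psi_{i,a},\varphi_{i,a},q_{i,a})_{i\le2,\,a\le K}
\in\cP_K:=\bigl(\R\times\R^2\times\R\times(0,\infty)\bigr)^{2K}.
\]
Its entries are the reward, the actor feature, the critic feature, and the rate
of leaving state $i$ under action $a$. The policy is
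$\pi_\theta(a\mid i)\propto\exp(\psi_{i,a}\cdot\theta)$. Let $\E_i$ denote
expectation under $\pi_\theta(\cdot\mid i)$, let $H_i(\theta)$ be the entropy
of this law, and set
\[
D(\theta):=\diag(1-\theta_1^2,1-\theta_2^2),\qquad
\gamma(\theta):=\E_1q+\E_2q,\qquad
\mu_\theta:=\E_2q/\gamma(\theta).
\]
With $y=(\theta,w)$, the actor-critic field in state $i$ is
\begin{equation}\label{eq:V}
V_i(y):=\Bigl(D(\theta)\nabla_\theta\bigl[\E_ir+w\,\E_i\varphi+H_i\bigr],\;
\E_i[r\varphi]-\bigl(1+\E_i[\varphi^2]\bigr)w\Bigr).
\end{equation}
If $\mu\in[0,1]$ denotes the mass of state $1$, the exact system is
\begin{equation}\label{eq:main}
\dot y=\mu V_1(y)+(1-\mu)V_2(y),\qquad
\delta\dot\mu=\gamma(\theta)(\mu_\theta-\mu).
\end{equation}
The reduced system is obtained by setting $\mu=\mu_\theta$.

Along any actor path, the difference of two state laws decays at rate at least
$\delta^{-1}\min_\Theta\gamma$. Hence both mixing assumptions of \cite{Pry}
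hold with prefactor one. By \cite[Theorem 2 and Remark 6]{Pry}, the exact and
reduced systems have compact global attractors. These lie in $\{|w|\le R_w\}$,
where $R_w=\max\{1,2\max|r|\max|\varphi|\}$. Write $\cA_\delta$ for the exact
attractor and $\widehat\cA_0$ for the reduced attractor lifted by
$\mu=\mu_\theta$. Define
\[
\cE^+(p,\delta):=\dist(\cA_\delta,\widehat\cA_0),\qquad
\cE^-(p,\delta):=\dist(\widehat\cA_0,\cA_\delta),
\]
where $\dist(B,C):=\sup_{b\in B}\inf_{c\in C}d(b,c)$ and $d$ is the product
metric. By \cite[Corollary 9]{Pry}, $\cE^+(p,\delta)\to0$ for every $p$. A
\emph{modulus} is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ that
tends to zero at zero.

\begin{theorem}\label{thm:main}
There exist an integer $K$ and a nonempty open set $\cU\subset\cP_K$ with the
following properties.
\begin{enumerate}
\item[(a)] For every modulus $\omega$, the data $p$ such that
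\[
\cE^+(p,\delta)\ge\omega(\delta)\qquad
\text{for all sufficiently small }\delta>0
\]
are dense in $\cU$.
\item[(b)] For every modulus $\omega$, the data $p$ such that
$\limsup_{\delta\to0}\cE^+(p,\delta)/\omega(\delta)=\infty$ form a residual
subset of $\cU$.
\item[(c)] The data $p$ such that $\limsup_{\delta\to0}\cE^-(p,\delta)>0$ are
dense in $\cU$.
\end{enumerate}
\end{theorem}

Sections \ref{sec:periodic}--\ref{sec:rate} derive (a)--(c) from an assumption
on a return map, and Section \ref{sec:example} constructs data satisfying that
assumption. We first eliminate the state law. Write $P=(p,\delta)$ and
$Y_W:=\Theta\times[-W,W]$.

\begin{proposition}\label{prop:slow}
Fix $p_0\in\cP_K$ and $W>R_w(p_0)$. There is a $C^4$ function $h(y,P)$, defined
for $y$ near $Y_W$ and $P$ near $(p_0,0)$, with $h=\mu_\theta$ at $\delta=0$,
such that the field $X_P:=hV_1+(1-h)V_2$ has the following properties. For
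$\delta\ge0$, the attractor ($\widehat\cA_0$ if $\delta=0$) is the graph of $h$
over
\[
\cB_P:=\{y:\text{the backward $X_P$-orbit of $y$ stays in $Y_W$}\},
\]
and $\cB_P$ is invariant in both time directions. Moreover,
\begin{equation}\label{eq:correction}
\partial_\delta X_P\big|_{\delta=0}
=-\gamma^{-1}\bigl(X_{p,0}\cdot\nabla\mu_\theta\bigr)(V_1-V_2).
\end{equation}
\end{proposition}

\begin{proof}
Cut off $V_1,V_2$ outside a neighborhood of $Y_W$ and regard $p$ as a slow
variable. Fenichel's theorem \cite{Fen} states that a compact normally
hyperbolic critical manifold of a smooth fast-slow system extends to a family
of locally invariant manifolds, jointly $C^k$ in the slow variables and in
$\delta$ near zero, for any prescribed finite $k$. Applied to
$\mu=\mu_\theta$, it gives $h$ with
$\delta X_P\cdot\nabla h=\gamma(\mu_\theta-h)$. Differentiation at $\delta=0$
gives \eqref{eq:correction}. Along a solution of \eqref{eq:main} in $Y_W$,
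\[
\delta\frac{d}{dt}(\mu-h)
=-\bigl(\gamma+\delta(V_1-V_2)\cdot\nabla h\bigr)(\mu-h).
\]
For small $\delta>0$ the bracket is bounded below by a positive constant, so
every bounded complete solution has $\mu=h$. Conversely, $0<h<1$ on $Y_W$ for
small $\delta$. A backward $X_P$-orbit in $Y_W$ therefore lifts to a bounded
backward solution of \eqref{eq:main}, and its forward continuation is bounded
too. The claim follows because a global attractor is the union of the bounded
complete solutions. The same characterization covers $\delta=0$.
\end{proof}

\section{Periodic orbits of the return map}\label{sec:periodic}

Membership in the attractor is decided in backward time, so we study a backward
return map. Our model for it consists of a horseshoe, three folds, and an exit.
Set
\[
\lambda:=0.35,\quad \nu:=0.4,\quad I:=[-1.1,1.1],\quad
(o_1,o_2,o_3):=(-0.1,0,0.1),\quad I_j:=[o_j-0.02,o_j+0.02].
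\]
On six disjoint rectangles in the $(x,w)$-plane, define $g^\circ$ by
\[
\begin{aligned}
R_\pm&:=[-1.2,1.2]\times\pm[0.15,1.05],&
g^\circ(x,w)&:=\bigl(\lambda x\pm(1-\lambda),\ (w\mp(1-\nu))/\nu\bigr),\\
R_j&:=[-1.2,1.2]\times I_j\quad(j=1,2,3),&
g^\circ(x,w)&:=\bigl(w,\ -x-10^4(w-o_j)^2\bigr),\\
R_\infty&:=[-1,1]\times[-6,-2],&
g^\circ(x,w)&:=(x+3,w).
\end{aligned}
\]
Each branch preserves orientation. The $x$-projections of the six images are
$\pm[0.23,1.07]$, $I_1$, $I_2$, $I_3$, and $[2,4]$, which are pairwise
disjoint. The horizontal edges of $R_1,R_2,R_3$ are mapped into the interior of
$R_\infty$. Put $R:=R_+\cup R_-\cup R_1\cup R_2\cup R_3$.

Throughout, $\eps>0$ is a sufficiently small absolute constant, and the
constants in $O(\eps)$ are absolute. In particular, they do not depend on the
length of an orbit.

\begin{assumption}\label{ass:return}
Proposition \ref{prop:slow} applies on $\cU\times(-\delta_0,\delta_0)$, where
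$\cU\subset\cP_K$ is open. There are an open neighborhood $\Omega$ of $R$, a
smooth embedding $\iota:\R^2\to\Theta\times\R$, and a $C^3$ family of
embeddings $g_P:\Omega\to\R^2$ such that the following hold for every $P$ in
this set.
\begin{enumerate}
\item[(i)] The field $X_P$ is transverse to $\iota(\Omega)$. For $z\in\Omega$,
the backward orbit of $\iota(z)$ reaches $\iota(g_Pz)$ without leaving $Y_W$,
after a time bounded below by a positive constant.
\item[(ii)] If $\delta\ge0$, then $\iota(R_\infty)\cap\cB_P=\emptyset$.
\item[(iii)] $\|g_P-g^\circ\|_{C^2(R)}\le\eps$.
\item[(iv)] Let $\partial_1,\partial_2,\partial_3$ be the derivatives in $p$
along certain fixed vectors $v_1,v_2,v_3$, and let
$\partial_0:=\Lambda^{-1}\partial_\delta$ for a fixed $\Lambda>0$. Then, for
$0\le i\le3$,
\[
|\partial_ig_P|\le\eps\ \text{ on }R_\pm,\qquad
|\partial_ig_P-(0,s_{ij})|\le\eps\ \text{ on }R_j\quad(j=1,2,3),
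\]
where $s_{ij}=\mathbf 1_{i=j}$ for $i\ge1$ and
$(s_{01},s_{02},s_{03})=(1,1,-1)$.
\end{enumerate}
\end{assumption}

Thus each fold can be raised separately by changing the data, while increasing
$\delta$ raises the first two folds and lowers the third. Assumption
\ref{ass:return} is in force until the end of Section \ref{sec:rate}. We often
omit $P$ from the notation.

\begin{proposition}\label{prop:cross}
For every word $u=u_0\cdots u_{n-1}\in\{+,-\}^n$ and every $(a,t)\in I^2$,
there is a unique orbit segment $z_k=(x_k,w_k)$, $0\le k\le n$, of $g$ with
$z_k\in R_{u_k}$ for $k<n$, $x_0=a$, and $w_n=t$. It satisfies
$z_k\in\operatorname{int}R_{u_k}$ for $k<n$ and $|x_k|\le1.08$ for $k\ge1$.
Write $\xi_u(a,t):=x_n$ and $\eta_u(a,t):=w_0$. Then:
\begin{enumerate}
\item[(a)] In $C^2(I^2)$, the functions $\xi_u$ and $\eta_u$ are
$O(\eps)$-close to $\lambda^na+\mathrm{const}$ and $\nu^nt+\mathrm{const}$,
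respectively. Also $\partial_i\xi_u,\partial_i\eta_u=O(\eps)$ for $0\le i\le3$.
\item[(b)] With $A_u:=\partial_a\xi_u(0,0)>0$ and
$B_u:=\partial_t\eta_u(0,0)>0$, one has on $I^2$
\[
\partial_a\xi_u=(1+O(\eps))A_u,\qquad \partial_t\eta_u=(1+O(\eps))B_u.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $g=g^\circ+(N_1,N_2)$. The orbit equations are
\begin{equation}\label{eq:orbit}
x_{k+1}=\lambda x_k+(1-\lambda)u_k+N_1(z_k),\qquad
w_k=\nu w_{k+1}+(1-\nu)u_k-\nu N_2(z_k).
\end{equation}
The right-hand sides define a self-map of the set of sequences with
$|x_k|\le1.2$ and $u_kw_k\in[0.15,1.05]$ for $k<n$. Its values satisfy
$|x_{k+1}|\le1.08$ and $u_kw_k\in[0.155,1.045]$. It contracts with ratio at
most $1/2$ in both $\ell^\infty$ and $\ell^1$. This proves existence,
uniqueness, and the stated location. The linearization of \eqref{eq:orbit} has
an inverse of norm at most $2$ in $\ell^\infty$. Differentiating
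\eqref{eq:orbit} once and twice in $(a,t)$, and once in the parameters, gives
(a).

The boundary data enter only boundedly many equations. By the $\ell^1$
contraction, any two segments with the same word satisfy
$\sum_k|z_k-z_k'|=O(1)$. The vectors $\partial_az_k$ form an orbit of $Dg$ and
are horizontal at $k=n$. Their slopes $m_k$ obey a backward recursion
$m_k=\mathcal M(z_k,m_{k+1})$ with $m_n=0$. Here $\mathcal M$ is the projective
action of $Dg^{-1}$, which is $O(\eps)$-close in $C^1$ to
$(z,m)\mapsto\lambda\nu m$ on $|m|\le1$. Hence $|m_k|\le1$ and
$\sum_k|m_k-m_k'|=O(\eps)$. Since
\[
\partial_a\xi_u=\prod_{k<n}
\bigl(\lambda+\partial_xN_1(z_k)+m_k\,\partial_wN_1(z_k)\bigr),
\]
its logarithm varies by $O(\eps)$ over $I^2$. The same argument applies to
$\partial_t\eta_u$, using the inverse slopes of the vectors $\partial_tz_k$,
which vanish at $k=0$ and obey a contracting forward recursion.
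\end{proof}

We next describe orbits that pass once through a fold and then follow a long
word. Fix $j\in\{1,2,3\}$ and write $g|_{R_j}=(F_1,F_2)$. Call $u$ \emph{long}
if its length $n$ satisfies $\nu^n\le\eps$. For such a word, set
\[
\cD:=\{z\in R_j:\ g^{k+1}z\in R_{u_k}\ (0\le k<n),\ g^{n+1}z\in R_j\},
\qquad T:=g^{n+1}.
\]
For $a,t'\in I$ and $t\in I_j$, define
\[
f(a,t):=F_1(\xi_u(a,t),t),\qquad
e(a,t,t'):=F_2(\xi_u(a,t),t)-\eta_u(f(a,t),t').
\]
By Proposition \ref{prop:cross},
\begin{equation}\label{eq:fe}
f=t+O(\eps),\qquad e=\mathrm{const}-10^4(t-o_j)^2+O(\eps)\qquad\text{in }C^2.
\end{equation}
If $(z_k)_{k\in\mathbb Z}$ is a $T$-orbit in $\cD$, let $t_k$ be the second
coordinate of $z_k$ and put $a_k:=F_1(z_k)$. Then
\begin{equation}\label{eq:rec}
z_k=(\xi_u(a_{k-1},t_k),t_k),\qquad
a_k=f(a_{k-1},t_k),\qquad e(a_{k-1},t_k,t_{k+1})=0.
\end{equation}
Conversely, every solution of \eqref{eq:rec} gives such an orbit.

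The equation $a=f(a,t)$ has a unique solution $a(t)$, which equals $t+O(\eps)$
in $C^2$. The fixed points of $T$ in $\cD$ correspond to the zeros of
\[
\Psi(t):=e(a(t),t,t),\qquad t\in I_j.
\]
This function is strictly concave and attains its maximum at $o_j+O(\eps)$. Put
\[
M_{j,u}(P):=\max_{I_j}\Psi.
\]
The function $M_{j,u}$ is $C^1$. Differentiating at the maximum and using
Assumption \ref{ass:return}(iv) and Proposition \ref{prop:cross}(a), we obtain
\begin{equation}\label{eq:dM}
\partial_iM_{j,u}=s_{ij}+O(\eps),\qquad 0\le i\le3,
\end{equation}
uniformly in $u$. Periodic orbits are born when $M_{j,u}$ crosses zero. The
next proposition, a form of Newhouse's gap argument, shows that this is always
about to happen for some word.

\begin{proposition}\label{prop:dense}
For every $P$ and $j\in\{1,2,3\}$, the infimum of $|M_{j,u}(P)|$ over long
words $u$ is zero. Consequently, for each $j$, the data $p$ with
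$M_{j,u}(p,0)=0$ for some long $u$ are dense in $\cU$.
\end{proposition}

\begin{proof}
For words $\alpha,\beta$, define
\[
\Delta(\alpha,\beta):=\max_{t\in I_j}
\Bigl[F_2(x,t)-\eta_\beta(F_1(x,t),0)\Bigr]_{x=\xi_\alpha(0,t)}.
\]
Empty words are allowed, with $\xi_\emptyset=a$ and $\eta_\emptyset=t$. The
$x$-derivative of the bracket is $-1+O(\eps)$. Write $A=A_\alpha$,
$B=B_\beta$, and $\Delta=\Delta(\alpha,\beta)$.

Prepending a symbol to $\alpha$ gives
$\xi_{\pm\alpha}(a,t)=\xi_\alpha(x_1,t)$, where
$x_1=\lambda a\pm(1-\lambda)+O(\eps)$ in $C^1$. Appending a symbol to $\beta$
has the analogous effect on $\eta_\beta$. Proposition \ref{prop:cross}(b)
therefore yields
\[
\begin{aligned}
A_{\pm\alpha}&=(0.35+O(\eps))A,&
\Delta(\pm\alpha,\beta)&=\Delta\mp(0.65+O(\eps))A,\\
B_{\beta\pm}&=(0.4+O(\eps))B,&
\Delta(\alpha,\beta\pm)&=\Delta\mp(0.6+O(\eps))B.
\end{aligned}
\]
Start with two empty words, for which $A=B=1$ and $\Delta=O(\eps)$. At each
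step extend $\alpha$ if $A\ge B$ and extend $\beta$ otherwise. Choose the
symbol so that the increment of $\Delta$ has sign opposite to $\Delta$. We
claim that
\begin{equation}\label{eq:greedy}
\min(A,B)\ge0.34\max(A,B),\qquad |\Delta|\le0.96(A+B)
\end{equation}
at every step. The first inequality is preserved because the larger number is
multiplied by a factor in $[0.34,0.41]$. If $A\ge B$, the new value of
$|\Delta|$ is at most
\[
\max\{0.65A,\ 0.31A+0.96B\}+O(\eps)A.
\]
The new allowance is $0.336A+0.96B+O(\eps)A$, which is larger because
$0.336+0.96\cdot0.34>0.66$. If $B>A$, the corresponding quantities are
$\max\{0.6B,\ 0.36B+0.96A\}$ and $0.384B+0.96A$, up to $O(\eps)B$, and the
second is again larger. This proves \eqref{eq:greedy}.

It follows that $A$, $B$, and $\Delta$ tend to zero, and that the concatenation
$u=\beta\alpha$ is eventually long. Splitting an orbit segment between $\beta$
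and $\alpha$, and using Proposition \ref{prop:cross}(b), gives
\[
\xi_u(a,t)=\xi_\alpha(0,t)+O(A),\qquad \eta_u(a,t)=\eta_\beta(a,0)+O(B).
\]
Hence $M_{j,u}=\Delta+O(A+B)\to0$. Finally, by \eqref{eq:dM}, a displacement of
$p$ by a multiple of $v_j$ of size at most $2|M_{j,u}|$ makes $M_{j,u}$ vanish.
\end{proof}

\section{Jumps of the global attractor}\label{sec:jump}

We now show that each of these bifurcations changes the attractor by a definite
amount. This requires more than the birth of an orbit, since the attractor
might already fill the region where the orbit appears. The main point is that,
for suitable parameters just before the bifurcation, a fixed disc is carried to
the exit $R_\infty$.

\begin{proposition}\label{prop:jump}
Let $u$ be long, write $M=M_{j,u}$, and suppose that $M(P_*)=0$ at
$P_*=(p_*,0)$. There are a point $y_*$, a number $\rho>0$, and relatively open
sets $\cG\subset\cV\subset\cU\times[0,\delta_0)$ with $P_*\in\cV$, such that:
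\begin{enumerate}
\item[(a)] $y_*\in\cB_P$ whenever $P\in\cV$ and $M(P)\ge0$.
\item[(b)] $\dist(y_*,\cB_P)\ge\rho$ whenever $P\in\cG$.
\item[(c)] If $P(s)$, $0\le s\le s_0$, is a continuous path in $\cV$ with
$M(P(0))=0$ and $M(P(s))<0$ for $s>0$, then $P(s)\in\cG$ for some arbitrarily
small $s>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Say that $z$ \emph{escapes} if, for some $k$, the points
$z,\dots,g^{k-1}z$ lie in $\Omega$ and $g^kz\in\operatorname{int}R_\infty$.
This is an open condition on $(z,P)$. By Assumption \ref{ass:return}(i)--(ii),
it implies $\iota(z)\notin\cB_P$. If instead all iterates of $z$ lie in
$\Omega$, then $\iota(z)\in\cB_P$.

At $P_*$, the function $\Psi$ has a single zero $t_*$, and $\Psi'(t_*)=0$. Let
$a_*=a(t_*)$, and let $z_*\in\operatorname{int}\cD$ be the corresponding fixed
point.

\medskip\noindent
\emph{Step 1: at $P_*$, the only complete $T$-orbit in $\cD$ is $z_*$.}
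Consider a solution of \eqref{eq:rec}, and put $\hat a_k=a_k-a_*$ and
$\hat t_k=t_k-t_*$. Evaluate all first derivatives at the fixed point, and set
$\kappa:=e_a/(1-f_a)=O(\eps)$. The identity $\Psi'(t_*)=0$ reads
$e_t+\kappa f_t+e_{t'}=0$. Hence the linear part of
\[
e(a_{k-1},t_k,t_{k+1})+\kappa\bigl(f(a_{k-1},t_k)-a_k\bigr)
\]
is $L_{k+1}-L_k$, where $L_k:=e_{t'}\hat t_k-\kappa\hat a_{k-1}$. The displayed
expression vanishes along the orbit. Taylor's formula and \eqref{eq:fe} give
\[
10^4\,\hat t_k^2\le L_{k+1}-L_k
+O(\eps)\bigl(\hat a_{k-1}^2+\hat t_k^2+\hat t_{k+1}^2\bigr).
\]
Also $|\hat a_k|\le2|\hat t_k|+\frac12|\hat a_{k-1}|$, so
$\hat a_k^2\le8\hat t_k^2+\frac12\hat a_{k-1}^2$. Summing both inequalities and
absorbing the $O(\eps)$ terms, we find
\[
\sum_{k=k_1}^{k_2}\bigl(\hat a_k^2+\hat t_k^2\bigr)
\le C\bigl(|\hat a_{k_1-1}|+|\hat t_{k_1}|+|\hat a_{k_2}|+|\hat t_{k_2+1}|\bigr).
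\]
The right-hand side is bounded, so the series over $\mathbb Z$ converges. Its
terms therefore tend to zero at both ends, and the same inequality shows that
its sum is zero.

\medskip\noindent
\emph{Step 2: local coordinates.}
The curve $z(t):=(\xi_u(a(t),t),t)$ satisfies
\[
g(z(t))=\bigl(a(t),\eta_u(a(t),t)+\Psi(t)\bigr),\qquad
g^n\bigl(a(t),\eta_u(a(t),t)\bigr)=z(t).
\]
At $P_*$ this gives $Tz(t)-z(t)=O((t-t_*)^2)$, so $DT(z_*)$ has eigenvalue $1$.
The Jacobian of $g$ is $7/8+O(\eps)$ on $R_\pm$ and $1+O(\eps)$ on $R_j$. The
other eigenvalue $b$ thus lies in $(0,1)$.

We use the reduction principle for maps \cite{KP}, \cite[Chapter 5]{Kuz}. Near
a fixed point with multipliers $1$ and $b\in(0,1)$, a $C^3$ family of planar
diffeomorphisms is conjugate to
\[
(\zeta,\zeta')\longmapsto(\Phi_P(\zeta),b\zeta'),\qquad
\Phi_P(\zeta)=\zeta+\phi_P(\zeta).
\]
The conjugating homeomorphisms and their inverses are jointly continuous in the
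point and the parameter, and $\Phi_P$ is the jointly $C^2$ restriction to a
center manifold. We work in a small box $[-\ell,\ell]^2$. For $P$ near $P_*$ it
corresponds to a subset of $\cD$, and $|\phi_P'|\le1/4$ on it. At $P_*$, the
origin corresponds to $z_*$.

Zeros of $\phi_P$ are fixed points of $T$. If $M(P)<0$, there are none. If
$M(P)\ge0$, strict concavity of $\Psi$ shows that there is at least one, and
that all of them tend to $0$ as $P\to P_*$. By \eqref{eq:dM}, parameters with
$M<0$ accumulate at $P_*$. Hence $\phi_{P_*}$ has the same sign on both sides
of its only zero. We orient $\zeta$ so that this sign is positive.

Let $z_0$ be the point with coordinates $(\zeta_0,0)$ at $P_*$, where
$\zeta_0:=-\ell/2$, and put $y_*:=\iota(z_0)$. If $P$ is close to $P_*$ and
$M(P)\ge0$, the first coordinate of the orbit of $z_0$ increases to a zero of
$\phi_P$, and the second tends to zero. This proves (a).

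\medskip\noindent
\emph{Step 3: an escaping point on the outgoing branch.}
At $P_*$, let $\Gamma$ be the arc with coordinates $[0,\ell/2]\times\{0\}$.
Every point of $\Gamma$ has a backward $T$-orbit in $\cD$. By Step 1, there is
a first $k\ge1$ with $T^k\Gamma\not\subset\cD$. The arc $T^k\Gamma$ contains
$z_*$, so it contains a point $z'$ of the boundary of the closed set $\cD$.

By Proposition \ref{prop:cross}, the intermediate iterates of $z'$ lie in the
interiors of their rectangles. Therefore $z'$ or $Tz'$ lies on $\partial R_j$.
Both points belong to $T(\cD)$ and so have $|x|\le1.08$. One of them is thus on
a horizontal edge of $R_j$, and its image under $g$ is in
$\operatorname{int}R_\infty$.

We have shown that $(\zeta_1,0)$ escapes at $P_*$ for some
$\zeta_1\in(0,\ell/2]$. By openness, there is $\ell_1\in(0,\ell/4)$ such that
every point of
\[
J:=\{|\zeta-\zeta_1|\le\ell_1,\ |\zeta'|\le\ell_1\}
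\]
escapes for all $P$ close to $P_*$.

\medskip\noindent
\emph{Step 4: passage of a fixed disc.}
Suppose that $P$ is close to $P_*$ and $M(P)<0$, so that $\phi=\phi_P$ is
positive on $[-\ell,\ell]$. Taylor's formula gives
$\phi(\Phi(\zeta))=\phi(\zeta)\Phi'(\zeta)+O(\phi(\zeta)^2)$, and hence
\[
\Phi'(\zeta)\le\frac{\phi(\Phi(\zeta))}{\phi(\zeta)}\bigl(1+C\phi(\zeta)\bigr).
\]
Along an orbit in $[-\ell,\ell]$, the increments $\phi$ sum to at most $2\ell$.
Multiplying the last inequality along the orbit yields
\begin{equation}\label{eq:distortion}
(\Phi^k)'(\zeta)\le e^{2C\ell}\,\frac{\phi(\Phi^k\zeta)}{\phi(\zeta)}\le C_1
\qquad\text{if }|\zeta-\zeta_0|\le\ell/4\text{ and }\Phi^k\zeta\le\ell.
\end{equation}
The constant $C_1\ge1$ is independent of $k$ and $P$, because $\phi_P$ is
bounded away from zero on $|\zeta-\zeta_0|\le\ell/4$.

Choose $r>0$ and an open neighborhood $\cV$ of $P_*$ so small that all the
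preceding statements hold on $\cV$, and that two further conditions hold for
$P\in\cV$. All zeros of $\phi_P$ lie in $(\zeta_0,\zeta_1)$, and the closed
disc $\overline B_r(z_0)$ has coordinates in
\[
J_0:=\{|\zeta-\zeta_0|\le\ell_1/C_1,\ |\zeta'|\le\ell_1\}.
\]
Let $\cG$ be the set of $P\in\cV$ for which every point of this disc escapes.
It is open by compactness. By transversality, after shrinking $\cV$, there is
$\rho>0$ such that every point within $\rho$ of $y_*$ lies on an $X_P$-orbit
through $\iota(\overline B_r(z_0))$. Invariance of $\cB_P$ gives (b).

For (c), extend $\Phi_P$ continuously by a translation to the right of $\ell$.
At $P(0)$, a fixed point lies between $\zeta_0$ and $\zeta_1$, so
$\Phi^k(\zeta_0)<\zeta_1$ for all $k$. For any $s'>0$, on the other hand,
$\Phi_{P(s')}^k(\zeta_0)>\zeta_1$ for some $k$. The intermediate value theorem
provides $s\in(0,s')$ with $\Phi_{P(s)}^k(\zeta_0)=\zeta_1$. By
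\eqref{eq:distortion}, the $k$th iterate maps $J_0$ into $J$. Hence
$P(s)\in\cG$.
\end{proof}

\section{Rate of the fast-slow reduction}\label{sec:rate}

The size $\rho$ of a jump is fixed before we choose how close the data are to
the bifurcation. We can therefore make the jump occur at a value of $\delta$
for which $\omega(\delta)$ is much smaller than $\rho$. One fold defeats
$\omega$ along a sequence. Two folds, used in turn, defeat it at every small
scale.

\begin{theorem}\label{thm:conditional}
Under Assumption \ref{ass:return}, conclusions (a)--(c) of Theorem
\ref{thm:main} hold on $\cU$.
\end{theorem}

\begin{proof}
Propositions \ref{prop:slow} and \ref{prop:jump} give the implication
\begin{equation}\label{eq:implication}
(p,0)\in\cG,\quad (p,\delta)\in\cV,\quad M(p,\delta)\ge0
\qquad\Longrightarrow\qquad \cE^+(p,\delta)\ge\rho.
\end{equation}
By \eqref{eq:dM}, $M_{j,u}$ is strictly increasing in $\delta$ for $j=1,2$ and
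strictly decreasing for $j=3$.

We begin with (c). By Proposition \ref{prop:dense}, the data $p_*$ with
$M_{3,u}(p_*,0)=0$ for some long $u$ are dense. At such a datum,
$y_*\in\cB_{p_*,0}$. Proposition \ref{prop:jump}(c), applied to the path
$\delta\mapsto(p_*,\delta)$, gives $\cE^-(p_*,\delta)\ge\rho$ for a sequence of
$\delta$ tending to zero.

For (b), let $U_k$ be the interior of the set of $p\in\cU$ such that
$\cE^+(p,\delta)>k\omega(\delta)$ for some $\delta<1/k$. It suffices to show
that $U_k$ is dense. Take $p_*$ with $M(p_*,0)=0$, where $M=M_{1,u}$ and $u$ is
long. Fix $\delta\in(0,1/k)$ with $(p_*,\delta)\in\cV$ and
$k\omega(\delta)<\rho$. Then $M(p_*,\delta)>0$. Proposition \ref{prop:jump}(c)
applies to the path $(p_*-sv_1,0)$. It gives data $p$ arbitrarily close to
$p_*$ with
\[
(p,0)\in\cG,\qquad (p,\delta)\in\cV,\qquad M(p,\delta)>0.
\]
These conditions are open in $p$, so $p\in U_k$ by \eqref{eq:implication}.
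Since the admissible $p_*$ are dense, so is $U_k$.

For (a), fix a nonempty open set $O\subset\cU$. We construct functions
$M_k=M_{j_k,u_k}$, with $u_k$ long and $j_k$ alternating between $1$ and $2$,
together with objects $\cV_k,\cG_k,\rho_k$ supplied by Proposition
\ref{prop:jump}. We also construct numbers $\delta_k>0$ and open balls $O_k$
with centers $p_k$ such that
\begin{equation}\label{eq:stage}
M_k(p_k,0)=0,\qquad
\overline O_k\times[0,\delta_k]\subset\cV_k,\qquad
\omega(\delta_k)\le\rho_k.
\end{equation}
Propositions \ref{prop:dense} and \ref{prop:jump} provide the first stage, with
$\overline O_1\subset O$.

Given stage $k$, choose $s_0>0$ such that
$p_k+s_1v_{j_k}+s_2v_{j_{k+1}}\in O_k$ for $|(s_1,s_2)|\le s_0$. By Proposition
\ref{prop:dense}, choose $u_{k+1}$ with $|M_{k+1}(p_k,0)|<s_0/4$. By
\eqref{eq:dM}, the map
\[
(s_1,s_2)\longmapsto
(M_k,M_{k+1})\bigl(p_k+s_1v_{j_k}+s_2v_{j_{k+1}},0\bigr)
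\]
has derivative within $1/2$ of the identity. It is therefore a homeomorphism
onto a set containing the disc of radius $s_0/2$ about its value at the origin.
We obtain a continuous path $p(s)$ in $O_k$, $0\le s\le s_0/4$, with
\[
M_k(p(s),0)=-s,\qquad M_{k+1}(p(s),0)=0.
\]
Apply Proposition \ref{prop:jump} to $M_{k+1}$ at $(p(0),0)$, obtaining
$\cV_{k+1},\cG_{k+1},\rho_{k+1}$. Choose $\delta_{k+1}\in(0,\delta_k/2)$ with
$\omega(\delta_{k+1})\le\rho_{k+1}$ and
$\{p(0)\}\times[0,\delta_{k+1}]\subset\cV_{k+1}$. Monotonicity gives
$M_k(p(0),\delta_{k+1})>0$.

The last two conditions persist when $p(0)$ is replaced by $p(s)$ with $s$
small. By Proposition \ref{prop:jump}(c) for $M_k$, we can choose such an $s$
with $(p(s),0)\in\cG_k$. Set $p_{k+1}:=p(s)$. A sufficiently small ball
$O_{k+1}$ about this point satisfies \eqref{eq:stage} at stage $k+1$, has
closure in $O_k$, and satisfies
\[
(p,0)\in\cG_k,\qquad M_k(p,\delta_{k+1})>0
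\qquad\text{for all }p\in\overline O_{k+1}.
\]
This completes the induction.

Take $p\in\bigcap_k\overline O_k\subset O$. Every $\delta\in(0,\delta_1]$
belongs to some interval $[\delta_{k+1},\delta_k]$. There $M_k(p,\delta)>0$ by
monotonicity, and \eqref{eq:implication} gives
\[
\cE^+(p,\delta)\ge\rho_k\ge\omega(\delta_k)\ge\omega(\delta).\qedhere
\]
\end{proof}

\section{A two-state construction}\label{sec:example}

It remains to realize Assumption \ref{ass:return}. There are three constraints
to meet: the field must be affine in the critic, the actor field in each state
must be a damped gradient, and all coefficients must be averages over finitely
many actions. We treat them in this order. Since Assumption \ref{ass:return}
tolerates small errors, approximation is sufficient.

\begin{proposition}\label{prop:realize}
For every sufficiently small $\eps>0$, there are $K$ and a nonempty open set
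$\cU\subset\cP_K$ satisfying Assumption \ref{ass:return}.
\end{proposition}

\begin{proof}
\emph{Step 1: a planar flow that is affine in $w$.}
Consider the group generated by the flows of $w\partial_x$, $x\partial_w$,
$f(x)\partial_x$, and $f(x)\partial_w$, where $f\in C_c^\infty(\R)$. The first
two flows generate $\mathrm{SL}_2(\R)$. Conjugating the last two, we see that
for each nonzero linear form $l$ there is a basis $e_1,e_2$ of $\R^2$ such that
the group contains the flows of $f(l)e_1$ and $f(l)e_2$. Powers of linear forms
span the polynomials. Hence, on any compact set, each polynomial vector field
is a finite sum of fields whose flows belong to the group. By the Lie--Trotter
product formula, the flow of a polynomial field is a $C^2$ limit of group
elements on each compact set where it is defined.

The disc theorem \cite[Chapter 8, \S3]{Hirsch} states that an
orientation-preserving embedding of finitely many disjoint closed discs of the
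plane into the plane extends to the end of a compactly supported isotopy from
the identity. Apply it to $g^\circ$ on small disc neighborhoods of the six
rectangles. Approximate the field generating the isotopy, on a large disc, by a
polynomial field that is piecewise constant in time. We conclude that an
element of our group is $\eps/4$-close to $g^\circ$ in $C^2$ near the six
rectangles.

Run its factors one after another, with smooth changes of time, and cut off in
$x$ beyond the range of the orbits concerned. Near the rectangles, the same map
is then the time-one map of
\[
Z_\vartheta=\bigl(f_1(\vartheta,x)+f_2(\vartheta,x)w\bigr)\partial_x
+f_3(\vartheta,x)\partial_w,
\qquad f_1,f_2,f_3\in C_c^\infty\bigl((0,\tfrac12)\times\R\bigr).
\]

\medskip\noindent
\emph{Step 2: the target reduced field.}
Fix a diffeomorphism $\varrho:\R\to(\frac14,\frac34)$ and use the coordinates
\[
\theta=\varrho(x)(\cos2\pi\vartheta,\sin2\pi\vartheta),
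\qquad \vartheta\in\R/\mathbb Z,
\]
on an annulus in $\Theta$. Choose $\varpi\in C_c^\infty((\frac58,\frac78))$
with $\varpi\ge0$ and $\int\varpi=1$. For $j\in\{1,2,3,\infty\}$, choose a
nonnegative $\chi_j\in C_c^\infty(\R)$ equal to one near the $x$-projection of
$g^\circ(R_j)$ and to zero near the other five projections. Since $\eps$ is
small, these neighborhoods can be taken to contain the $\eps$-neighborhoods of
the projections. Let $\chi\in C_c^\infty(\R)$ equal one on an interval large
enough to contain the supports of the $\chi_j$ and the $x$-coordinates of all
orbits considered in Step 1 in its interior. For positive $\kappa$ and
$\kappa_\infty$, put
\[
k_j:=\kappa\,\varpi(\vartheta)\chi_j(x),\qquad
X^*:=-\kappa\bigl(\chi(x)\partial_\vartheta+Z_\vartheta\bigr)
-w\partial_w+\kappa_\infty k_\infty\partial_w.
\]
Outside the annulus, set $X^*=-w\partial_w$. This field has the form
\begin{equation}\label{eq:target}
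\dot\theta=a^0(\theta)+w\,a^1(\theta),\qquad \dot w=b(\theta)-w,
\end{equation}
with smooth coefficients compactly supported in the annulus. Where $\chi=1$,
its backward orbits satisfy
\[
\frac{d(x,w)}{d\vartheta}
=Z_\vartheta+\bigl(\kappa^{-1}w-\kappa_\infty\varpi\chi_\infty\bigr)\partial_w.
\]
Let $g^*$ be the backward return map to $\{\vartheta=0\}$. Orbits starting near
$R$ do not meet the support of $k_\infty$ during their first turn when $\kappa$
is large. Fix $\kappa$ so large that $\|g^*-g^\circ\|_{C^2(R)}\le\eps/2$, that
$e^{1/\kappa}-1\le\eps/4$, and that orbits from $R_\infty$ reach
$\vartheta=\frac12$ in the region $\chi_\infty=1$.

For $j=1,2,3$, the variation of $g^*$ caused by adding the field
$-k_j\partial_w$ is
\begin{equation}\label{eq:variation}
\Bigl(0,\int_0^1\varpi(\vartheta)e^{(1-\vartheta)/\kappa}\,d\vartheta\Bigr)
\ \text{ on }R_j,\qquad 0\ \text{ on }R\setminus R_j.
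\end{equation}
The first vector is within $\eps/4$ of $(0,1)$.

Put $L:=1+\kappa\sup|f_3|$. Since $k_\infty\ge0$, we have $b\ge1-L$ for every
$\kappa_\infty$. Fix $\kappa_\infty$ so large that all backward orbits from
$R_\infty$ reach $\{w<-L-1\}$ within one turn.

\medskip\noindent
\emph{Step 3: splitting the field between two states.}
Let $\varsigma(t):=(1+e^{-t})^{-1}$ and
$m(\theta):=\frac14+\frac12\varsigma(\theta_1)$, so that $\partial_{\theta_1}m>0$.
Given a smooth field $\alpha$ on $\R^2$, set
\[
U:=\int_0^{\theta_2}\alpha_2(\theta_1,t)\,dt,\qquad
J:=\frac{\partial_{\theta_1}U-\alpha_1}{\partial_{\theta_1}m},\qquad
J_1:=U+(1-m)J,\qquad J_2:=U-mJ.
\]
Then
\[
m\nabla J_1+(1-m)\nabla J_2=\nabla U-J\nabla m=\alpha.
\]
Apply this to $\alpha=D^{-1}a^0$ and $\alpha=D^{-1}a^1$, extended by zero, to
obtain potentials $J_i^0$ and $J_i^1$.

On the supports of $k_1,k_2,k_3$, the derivative
\[
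X^*\cdot\nabla m
=2\pi\kappa\varrho(x)\sin(2\pi\vartheta)\,\partial_{\theta_1}m
\]
is nonzero and independent of $w$. Hence
$k:=(k_1+k_2-k_3)/(X^*\cdot\nabla m)$, extended by zero, is a smooth function
of $\theta$. For $\Lambda>0$, define
\[
b_1:=b+(1-m)\Lambda k,\qquad b_2:=b-m\Lambda k,\qquad
V_i^*:=\bigl(D\nabla_\theta[J_i^0+wJ_i^1],\ b_i-w\bigr).
\]
Then $mV_1^*+(1-m)V_2^*=X^*$, and
\begin{equation}\label{eq:sign}
-\Lambda^{-1}(X^*\cdot\nabla m)(V_1^*-V_2^*)
=-(k_1+k_2-k_3)\partial_w+O(\Lambda^{-1})
\end{equation}
on compact sets, because the actor components do not depend on $\Lambda$. Fix
$\Lambda$ so large that the remainder contributes at most $\eps/4$ to the
variation of $g^*$ on $R$.

\medskip\noindent
\emph{Step 4: finitely many actions.}
Let the actions be triples $(S,S',\sigma)$ with $S,S'\subset\{1,\dots,n\}$ and
$\sigma=\pm1$. Thus $K=2^{2n+1}$. In both states take $\psi=(|S|,|S'|)$. Under
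the policy, each element belongs to $S$ with probability
$\varsigma_1=\varsigma(\theta_1)$ and to $S'$ with probability
$\varsigma_2=\varsigma(\theta_2)$. These choices and the uniform sign $\sigma$
are all independent. Write $\E$ for this common law. The rates
\[
q_{2,a}:=\tfrac14+\tfrac12\mathbf 1_{\{1\in S\}},\qquad q_{1,a}:=1-q_{2,a}
\]
give $\gamma=1$ and $\mu_\theta=m(\theta)$.

Every polynomial of degree at most $n$ in each of $\varsigma_1,\varsigma_2$ is
the expectation of a function of $(S,S')$. Indeed,
$\varsigma_1^i\varsigma_2^j$ is the probability that $\{1,\dots,i\}\subset S$
and $\{1,\dots,j\}\subset S'$. The policy entropy is
\[
H=\log2+n\bigl(\mathsf h(\varsigma_1)+\mathsf h(\varsigma_2)\bigr),
\]
where $\mathsf h$ is the binary entropy. The Taylor series of $\mathsf h$ at
$1/2$ converges geometrically, with all derivatives, on compact subsets of
$(0,1)$. Therefore, despite the factor $n$, polynomials of degree $n$
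approximate $H$ in $C^4$ near $\Theta$ with an error tending to zero. By
polynomial approximation of the fixed smooth targets, for large $n$ there are
functions $\tilde r_i,\tilde\varphi_i,\tilde b_i,\tilde k_j$ of $(S,S')$ for
which
\[
\E\tilde r_i+H-J_i^0,\qquad \E\tilde\varphi_i-J_i^1,\qquad
\E\tilde b_i-b_i,\qquad \E\tilde k_j-k_j
\]
are as small as we please in $C^4$ near $\Theta$.

For $c>0$, complete the datum $p_0$ by
\[
\varphi_{i,a}:=c(\tilde\varphi_i+\sigma),\qquad
r_{i,a}:=\tilde r_i+c^{-2}\sigma\tilde b_i.
\]
From now on let $w$ denote $c$ times the critic variable. In this coordinate,
\eqref{eq:V} becomes
\[
V_i=\Bigl(D\nabla_\theta\bigl[\E\tilde r_i+H+w\,\E\tilde\varphi_i\bigr],\;
\E\tilde b_i-w
+c^2\bigl(\E[\tilde r_i\tilde\varphi_i]-(1+\E[\tilde\varphi_i^2])w\bigr)\Bigr).
\]
Choosing first $n$ large and then $c$ small makes $V_i$ arbitrarily close to
$V_i^*$ in $C^3$ on any prescribed compact subset of $\Theta\times\R$. Let
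$v_j$ be the direction in $\cP_K$ that changes the rewards in both states by
$-c^{-2}\sigma\tilde k_j$. At $p_0$, it changes the reduced field by exactly
$-(\E\tilde k_j)\partial_w$.

\medskip\noindent
\emph{Step 5: verification.}
Let $\iota$ parametrize $\{\vartheta=0\}$ by $(x,w)$. Take $W>R_w(p_0)$ so
large that $Y_W$ contains in its interior all the orbit segments used in Step
2, expressed in the original critic variable. Apply Proposition
\ref{prop:slow}, and let $g_P$ be the backward return map of $X_P$ on a small
neighborhood $\Omega$ of $R$.

A transverse return map depends continuously in $C^2$ on the field in $C^3$.
Its first variation depends continuously on the field in $C^1$ and on the
direction of variation in $C^0$. If the approximation in Step 4 is close
enough, (i) and (iii) therefore hold at $(p_0,0)$. So does (iv), by
\eqref{eq:variation} for $\partial_1,\partial_2,\partial_3$, and by
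\eqref{eq:correction}, \eqref{eq:variation}, and \eqref{eq:sign} for
$\partial_0$. The inequalities are strict, so they persist on a neighborhood
$\cU\times(-\delta_0,\delta_0)$.

After shrinking this neighborhood, every backward orbit from
$\iota(R_\infty)$ reaches $\{w<-L\}$. Moreover, on $Y_W$ the critic component of
$X_P$ has the form $\hat b-\hat Aw$ with $\hat b\ge-L$ and $\hat A\ge1$. Where
$w<-L$, this gives $\dot w\ge-(w+L)$. In backward time $w+L$ then tends
exponentially to $-\infty$ for as long as the orbit remains in $Y_W$, so the
orbit must leave $Y_W$. This proves (ii).
\end{proof}

Theorem \ref{thm:main} follows from Proposition \ref{prop:realize} and Theorem
\ref{thm:conditional}.

\begin{remark}\label{rem:quantifiers}
The set of data in Theorem \ref{thm:main}(a)--(b) must depend on $\omega$,
since upper semicontinuity gives each datum a modulus of its own. Nor can
``residual'' be replaced by ``of positive Lebesgue measure'' for every
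$\omega$. To see this, fix a probability measure on $\cP_K$ equivalent to
Lebesgue measure. Attractors depend upper semicontinuously on the parameters,
so $\cE^+$ is Borel, and $\sup_{0<\delta\le1/k}\cE^+(p,\delta)$ is Lebesgue
measurable in $p$. These suprema decrease to zero. Choose $k_1<k_2<\cdots$ so
that the $k_i$th supremum exceeds $1/i$ with probability at most $2^{-i}$, and
put $\omega=1/i$ on $(1/k_{i+1},1/k_i]$. By the Borel--Cantelli lemma, almost
every datum satisfies $\cE^+(p,\delta)\le\omega(\delta)$ for all small
$\delta$.
\end{remark}

\section{Discussion}

The two conclusions of the fast-slow reduction in \cite{Pry} behave very
differently. On $\cU$ the mixing constants can be taken uniform, and
trajectories have a linear error bound on every bounded time interval after the
initial layer. For attractors, convergence without a rate is the most that can
be asserted, even for residual sets of data in one analytic family. Stronger
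bounds on the mixing constants cannot repair this, since the prefactors already
equal one and multiplying all transition rates by a constant only rescales
$\delta$. A quantitative theorem needs information on the reduced actor-critic
flow itself, such as exponential attraction or the Morse--Smale property.

The construction does not estimate the number of actions, and it uses large
rewards and small critic features. It shows that the phenomenon occurs on an
open set, and says nothing about how often it occurs in applications. The
horseshoe also needs a reduced phase space of dimension three. We do not know
whether a common rate holds for all finite Markov decision processes with one
actor parameter and one critic parameter. Another open question is which rate
holds for almost every datum in $\cU$. Remark \ref{rem:quantifiers} shows that
such a rate exists but does not identify it.

\begin{thebibliography}{99}

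\bibitem{AL} E. Anders\'en and L. Lempert, On the group of holomorphic
automorphisms of $\mathbb C^n$, \emph{Invent. Math.} 110 (1992), 371--388.

\bibitem{BP} A. V. Babin and S. Yu. Pilyugin, Continuous dependence of
attractors on the shape of domain, \emph{J. Math. Sci.} 87 (1997), 3304--3310.

\bibitem{BV} A. V. Babin and M. I. Vishik, \emph{Attractors of Evolution
Equations}, North-Holland, 1992.

\bibitem{CCD} A. N. Carvalho, J. W. Cholewa, and T. Dlotko, Equi-exponential
attraction and rate of convergence of attractors for singularly perturbed
evolution equations, \emph{Cadernos de Matem\'atica} 11 (2010), 111--151.

\bibitem{Douady} A. Douady, Does a Julia set depend continuously on the
polynomial?, \emph{Proc. Sympos. Appl. Math.} 49 (1994), 91--138.

\bibitem{Fen} N. Fenichel, Geometric singular perturbation theory for ordinary
differential equations, \emph{J. Differential Equations} 31 (1979), 53--98.

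\bibitem{GS} N. K. Gavrilov and L. P. Shilnikov, On three-dimensional dynamical
systems close to systems with a structurally unstable homoclinic curve I,
\emph{Math. USSR-Sb.} 17 (1972), 467--485.

\bibitem{HR} J. K. Hale and G. Raugel, Lower semicontinuity of attractors of
gradient systems and applications, \emph{Ann. Mat. Pura Appl.} 154 (1989),
281--326.

\bibitem{Hirsch} M. W. Hirsch, \emph{Differential Topology}, Springer, 1976.

\bibitem{HOR} L. T. Hoang, E. J. Olson, and J. C. Robinson, On the continuity
of global attractors, \emph{Proc. Amer. Math. Soc.} 143 (2015), 4389--4395.

\bibitem{Kal} V. Yu. Kaloshin, Generic diffeomorphisms with superexponential
growth of number of periodic orbits, \emph{Comm. Math. Phys.} 211 (2000),
253--271.

\bibitem{KP} U. Kirchgraber and K. J. Palmer, \emph{Geometry in the
Neighborhood of Invariant Manifolds of Maps and Flows and Linearization},
Longman, 1990.

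\bibitem{Kuz} Yu. A. Kuznetsov, \emph{Elements of Applied Bifurcation Theory},
3rd ed., Springer, 2004.

\bibitem{New} S. E. Newhouse, The abundance of wild hyperbolic sets and
non-smooth stable sets for diffeomorphisms, \emph{Publ. Math. IH\'ES} 50
(1979), 101--151.

\bibitem{NPT} S. Newhouse, J. Palis, and F. Takens, Bifurcations and stability
of families of diffeomorphisms, \emph{Publ. Math. IH\'ES} 57 (1983), 5--71.

\bibitem{PT} J. Palis and F. Takens, \emph{Hyperbolicity and Sensitive Chaotic
Dynamics at Homoclinic Bifurcations}, Cambridge University Press, 1993.

\bibitem{PC} L. Pires and A. N. Carvalho, Rate of convergence of attractors for
singularly perturbed semilinear problems, arXiv:1606.03772.

\bibitem{Pry} V. Prytula, Global attractors and fast-slow reduction for
finite-state actor-critic mean dynamics, arXiv:2604.13259 (2026).

\bibitem{Shilin} I. Shilin, Locally topologically generic diffeomorphisms with
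Lyapunov unstable Milnor attractors, arXiv:1604.02437.

\bibitem{Yoc} J.-C. Yoccoz, \emph{Petits diviseurs en dimension 1},
Ast\'erisque 231, 1995.

\bibitem{Zelik} S. Zelik, Attractors. Then and now, \emph{Russian Math.
Surveys} 78 (2023), 635--777.

\end{thebibliography}

\end{document}
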